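# Finding the symmetry group of an LP with equality constraints by one substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

The symmetry group $G^{\rm LP}$ of a linear program (LP) consists of the permutations of the variables that preserve the feasible set and the objective values on it. The main theorem of Geyer, Bulutoglu and Ryan [Discrete Optimization 32 (2019), 93–119] gives a method for finding $G^{\rm LP}$ for any feasible LP, with equality constraints allowed. We give a shorter, self-contained solution. We substitute for the vector of variables its nearest point in the affine hull of the feasible set, and rescale the inequalities. After this step, every symmetry simply permutes the constraints. One graph automorphism computation then finds $G^{\rm LP}$, without group intersections, fixed subspaces or double cosets. We also show that the original method, as printed, can miss symmetries. We determine its output exactly and prove that the same substitution makes it correct on every input.

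## 1. Introduction

Branch-and-bound with isomorphism pruning [5] uses a group of symmetries of an integer linear program (ILP) to discard equivalent subproblems. A natural source of such a group is the LP relaxation

$$
L:\qquad \min\ c^\top x\quad\text{s.t.}\quad Ax=b,\quad Bx\le d,\quad x\in\mathbb R^n. \tag{1}
$$

Write $\mathcal F$ for the feasible set of $L$. For $\pi\in S_n$, write $\Pi$ for the permutation matrix with $\Pi e_i=e_{\pi(i)}$.

**Definition 1.** The *symmetry group* of $L$ is

$$
G^{\rm LP}=\{\pi\in S_n \mid \Pi x\in\mathcal F \text{ and } c^\top\Pi x=c^\top x\text{ for all }x\in\mathcal F\}.
$$

Since permutations have finite order, each symmetry satisfies $\Pi\mathcal F=\mathcal F$.

Some symmetries can be read from the data. Record a constraint $a^\top x=\alpha$ or $a^\top x\le\alpha$ as the pair $(a,\alpha)$. The *formulation symmetry group* $G(A,b,B,d,c)$ consists of all $\pi$ such that $\Pi c=c$ and the map $(a,\alpha)\mapsto(\Pi a,\alpha)$ rearranges both the list of equations and the list of inequalities. It is a subgroup of $G^{\rm LP}$. We write $G(B,d,c)$ for the group obtained by ignoring the equations.

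The formulation symmetry group is found from a complete bipartite graph, with the variables on one side and the constraints on the other (see [6, 7] and [3, Section 3.2]). Color each variable by its objective coefficient, each constraint by its type and right-hand side, and each edge by the corresponding coefficient. Use disjoint colors on the two sides. By definition, the formulation symmetries are the restrictions to the variables of the automorphisms of this *formulation graph*.

Geyer, Bulutoglu and Ryan [4] considered the problem of finding all of $G^{\rm LP}$ for an arbitrary feasible LP. Their main result, Theorem 5, asserts that their Method 5 does so after the LP has been put in standard form. They first intersect $G(B,d,c)$ with the automorphism group of a projection matrix. They then search through double cosets, testing each by an LP on a fixed subspace. A further double coset search handles the objective function. The proof uses three lemmas, two preliminary theorems and a corollary.

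We solve the same problem, in the same generality, using one elementary lemma and one identity: a symmetry commutes with the nearest point map onto the affine hull of $\mathcal F$. Some change to the method of [4] is unavoidable, because its Theorem 5 is false as printed (Example 1).

The ingredients have earlier sources. The projection matrix of the equations is taken from [4], and projectors onto invariant subspaces are used similarly in [3, Example 7]. Projecting the inequality normals is a classical way to make the description of a polyhedron unique; see Avis, Fukuda and Picozzi [1] for canonical representations computable in polynomial time. Row scaling appears in [2, Remark 5]. Our treatment of the inequalities adapts the textbook argument for the uniqueness of facet inequalities [8, Section 8.4], and we give it in full. What we add is that one substitution handles the equations, the inequalities and the objective together, so that no search inside a group is needed.

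Section 2 describes the substitution, and Section 3 proves the main theorem. These two sections contain the whole proof. Section 4 determines the output of the method of [4] and corrects that method. Section 5 recovers the application to orthogonal arrays, and Section 6 concludes.

Throughout, $\mathcal H=\{x\mid Ax=b\}$, and $\beta_1^\top,\dots,\beta_m^\top$ are the rows of $B$. Either list of constraints may be empty, and $\mathcal F$ may be unbounded. Numbered items of [2, 3, 4] refer to the arXiv versions.

## 2. A method for putting a feasible LP in projected form

Following [4], call $L$ *in standard form* if it is feasible, no constraint is redundant, and no inequality is tight on all of $\mathcal F$. The rows of $A$ are then linearly independent.

Any feasible LP can be brought to this form without changing $\mathcal F$ or $c$. First turn inequality $i$ into an equation whenever $\min_{x\in\mathcal F}\beta_i^\top x=d_i$. Then go through the constraints one at a time, deleting each that is implied by the others still present. Each test takes at most two LPs.

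**Lemma 1.** *Let $L$ be in standard form. Then $\mathcal H$ is the affine hull of $\mathcal F$. Moreover, for each $i$ there is a point $w_i\in\mathcal F$ at which inequality $i$ is the only tight inequality.*

**Proof.** Each inequality is strict at some feasible point. Averaging these points gives $z\in\mathcal F$ with $Bz<d$. (If $m=0$, take any $z\in\mathcal F$.) All points of $\mathcal H$ near $z$ are feasible, which proves the first claim.

Since inequality $i$ is not redundant, some $y\in\mathcal H$ violates it and satisfies the others. Let $w_i$ be the point strictly between $z$ and $y$ at which inequality $i$ is tight. The other inequalities are strict there. ∎

For $L$ in standard form, put

$$
P=A^\top(AA^\top)^{-1}A,\qquad Q=I-P,\qquad h=A^\top(AA^\top)^{-1}b, \tag{2}
$$

with $P=0$ and $h=0$ if there are no equations. The symmetric matrices $P$ and $Q$ are the orthogonal projectors onto the row space and the null space of $A$. The point of $\mathcal H$ nearest to $x$ is

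$$
\rho(x)=h+Qx .
$$

We replace the equations by $x=\rho(x)$, that is, by $Px=h$. Everywhere else we substitute $\rho(x)$ for $x$.

Inequality $i$ becomes $(Q\beta_i)^\top x\le d_i-\beta_i^\top h$. Here $Q\beta_i\neq0$, because $\beta_i^\top x$ takes different values at the points $z$ and $w_i$ of $\mathcal H$. So we may set

$$
u_i=\frac{Q\beta_i}{\|Q\beta_i\|_\infty},\qquad \delta_i=\frac{d_i-\beta_i^\top h}{\|Q\beta_i\|_\infty}. \tag{3}
$$

Then $\|u_i\|_\infty=1$ and

$$
\delta_i-u_i^\top x=\frac{d_i-\beta_i^\top\rho(x)}{\|Q\beta_i\|_\infty}\qquad\text{for all }x\in\mathbb R^n. \tag{4}
$$

Let $U$ be the matrix with rows $u_i^\top$. The *projected form* of $L$ is

$$
L^*:\qquad \min\ (Qc)^\top x\quad\text{s.t.}\quad Px=h,\quad Ux\le\delta. \tag{5}
$$

All $n$ equations $Px=h$ are kept, even if they are dependent. By (4), the feasible set of $L^*$ is $\mathcal F$. On that set the two objective functions differ by the constant $c^\top h$. Hence $L$ and $L^*$ have the same symmetry group.

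> **Method 1.** Putting a feasible LP in projected form
>
> 1. **Input** a feasible LP $L$ as in (1).
> 2. **Bring** $L$ to standard form.
> 3. **Compute** $P,Q,h,U,\delta$ from (2) and (3).
> 4. **Output** the LP $L^*$ in (5).

## 3. A method for finding the symmetry group from one graph

> **Method 2.** Finding $G^{\rm LP}$
>
> 1. **Input** a feasible LP $L$ as in (1).
> 2. **Compute** $L^*$ by Method 1.
> 3. **Compute** generators of the automorphism group of the formulation graph of $L^*$.
> 4. **Output** their restrictions to the variables.

**Theorem 1.** *For every feasible LP, $G^{\rm LP}$ equals the formulation symmetry group of the projected form:*

$$
G^{\rm LP}=G(P,h,U,\delta,Qc).
$$

*Thus Method 2 returns generators of $G^{\rm LP}$.*

**Proof.** We may assume that $L$ is in standard form. A formulation symmetry of $L^*$ is a symmetry of $L^*$, and hence of $L$.

Conversely, let $\pi\in G^{\rm LP}$. The isometry $\Pi$ maps $\mathcal F$ onto itself, so it maps the affine hull $\mathcal H$ onto itself. It therefore takes the point of $\mathcal H$ nearest to $x$ to the point of $\mathcal H$ nearest to $\Pi x$:

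$$
\rho(\Pi x)=\Pi\rho(x)\qquad\text{for all }x\in\mathbb R^n. \tag{6}
$$

We apply (6) to the three parts of $L^*$.

*Equations.* The constant and linear terms of (6) give $\Pi h=h$ and $\Pi P=P\Pi$. So $\pi$ sends the $i$th equation $(Pe_i,h_i)$ to the equation $(Pe_{\pi(i)},h_{\pi(i)})$.

*Objective.* The identity $c^\top\Pi y=c^\top y$ holds on $\mathcal F$, and hence on its affine hull $\mathcal H$. Taking $y=\rho(x)$ and using (6) gives $c^\top\rho(\Pi x)=c^\top\rho(x)$. That is, $(Qc)^\top\Pi x=(Qc)^\top x$ for all $x$, so $\Pi Qc=Qc$.

*Inequalities.* Let $\mathcal C=\{x\in\mathbb R^n\mid Ux\le\delta\}$. By (4) we have $\mathcal C=\rho^{-1}(\mathcal F)$, so $\Pi\mathcal C=\mathcal C$ by (6).

Fix $i$. By Lemma 1 and (4), inequality $i$ is the only inequality of $\mathcal C$ that is tight at $w_i$. Thus $w_i$ is a boundary point of $\mathcal C$. So is $\Pi w_i$, and therefore some inequality $j$ is tight at $\Pi w_i$. For every $v\in\mathbb R^n$ and all sufficiently small $\varepsilon>0$,

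$$
u_i^\top v\le0\ \Longrightarrow\ w_i+\varepsilon v\in\mathcal C\ \Longrightarrow\ \Pi w_i+\varepsilon\Pi v\in\mathcal C\ \Longrightarrow\ u_j^\top\Pi v\le0 .
$$

Applying this to $\pm v$ for each $v\perp u_i$ shows that $\Pi^\top u_j=\lambda u_i$ for some $\lambda$. Taking $v=-u_i$ gives $\lambda\ge0$, and comparing maximum norms gives $\lambda=1$. Hence

$$
u_j=\Pi u_i,\qquad \delta_j=u_j^\top\Pi w_i=u_i^\top w_i=\delta_i .
$$

The $m$ pairs $(u_i,\delta_i)$ are distinct, because only the $i$th is tight at $w_i$. The injective map $(u,\alpha)\mapsto(\Pi u,\alpha)$ sends this finite set into itself, and so permutes it.

Therefore $\pi\in G(P,h,U,\delta,Qc)$. ∎

**Remark 1.** For rational data, Method 1 uses only linear programming and rational linear algebra, so it can be carried out exactly in polynomial time [8]. The graph in Method 2 has at most $2n+m$ vertices.

The problem is also at least as hard as finding the automorphism group of a graph (compare [2, Section 6]). Given a simple graph on $\{1,\dots,n\}$, take $c=0$, the bounds $0\le x_i\le1$, and the inequality $x_i+x_j\le1$ for each edge $ij$. For $i\ne j$, the point $e_i+e_j$ is feasible exactly when $ij$ is not an edge. So $G^{\rm LP}$ is the automorphism group of the graph.

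## 4. The output of the double coset method

We now return to Method 5 of [4]. Let $L$ be in standard form, and put

$$
G_{\mathcal F}=\{\pi\mid\Pi\mathcal F=\mathcal F\},\qquad G_P=\{\pi\mid\Pi P=P\Pi\},\qquad G^{\rm Null}_c=G_P\cap G(B,d,c).
$$

We take $G^{\rm Null}_c$ as it is defined in [4]. (To compute it by Method 3 of [4], the diagonal entries of $P$ must be included in the vertex colors.) The two remaining methods of [4] are as follows.

- **Method 4** returns $G^{\rm Null}_c$ if this group fixes a feasible point. Otherwise it starts from $K=G(A,b,B,d,c)$ and runs through representatives $g$ of the double cosets $KgK$ in $G^{\rm Null}_c$. It adjoins $g$ to the current group whenever the enlarged group fixes a feasible point. Call the output $T_c$.
- **Method 5** starts from $T_c$ and runs through representatives $g$ of the double cosets of $T_c$ in $T_0$. It adjoins $g$ whenever $c^\top x$ and $c^\top g(x)$ coincide after the basic variables of $Ax=b$ are eliminated, that is, whenever they agree on $\mathcal H$.

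**Theorem 2.** *For every LP in standard form, Method 5 of [4] returns $G^{\rm LP}\cap G(B,d,0)$.*

**Proof.** We use two observations that also underlie [4]; see [2, Proposition 13] and [3, Section 3.1].

First, a subgroup of $G^{\rm Null}_c$ fixes a feasible point if and only if it lies in $G_{\mathcal F}$. If it lies in $G_{\mathcal F}$, it fixes the average of a feasible orbit. If it fixes $z\in\mathcal F$, it preserves $\mathcal H=z+\ker P$ as well as the system $Bx\le d$.

Second, a group containing a subgroup $K$ is a union of double cosets of $K$. So it is generated by $K$ and the double coset representatives that it contains.

The derivation of (6) used only $\pi\in G_{\mathcal F}$, so $G_{\mathcal F}\le G_P$. In particular, $G(A,b,B,d,c)\le G_{\mathcal F}\cap G^{\rm Null}_c$. The two observations now give

$$
T_c=G_{\mathcal F}\cap G^{\rm Null}_c=G_{\mathcal F}\cap G(B,d,c).
$$

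Hence $T_c\le G^{\rm LP}\cap T_0$. Since $\mathcal H$ is the affine hull of $\mathcal F$, an element of $T_0$ passes the test of Method 5 exactly when it lies in $G^{\rm LP}$. By the second observation, the output is $G^{\rm LP}\cap T_0=G^{\rm LP}\cap G(B,d,0)$. ∎

**Example 1.** Take $c=0$ and the constraints

$$
x_1+x_2=1,\qquad -x_1\le0,\qquad x_1\le1 .
$$

This LP is in standard form. Its feasible set is the segment from $e_1$ to $e_2$, so $G^{\rm LP}=S_2$. However, $G(B,d,0)$ is trivial, so Method 5 of [4] returns the trivial group. In the projected form the inequalities are $x_2-x_1\le1$ and $x_1-x_2\le1$, and the transposition exchanges them.

The gap is in Lemma 2 of [4]. A symmetry permutes the facets of $\mathcal F$, but it need not permute the rows chosen to describe them. The next corollary proves Theorem 5 of [4] in every case where it is true, and repairs it in all others.

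**Corollary 1.** *Let $L$ be in standard form. Method 5 of [4] returns $G^{\rm LP}$ if and only if $G^{\rm LP}\le G(B,d,0)$. It always returns $G^{\rm LP}$ if $Bx\le d$ is first replaced by $Ux\le\delta$.*

**Proof.** The first claim follows from Theorem 2. By (4), the replacement only multiplies each slack on $\mathcal H$ by a positive constant. So $\mathcal F$ is unchanged, and no inequality becomes redundant or tight on all of $\mathcal F$. The equations remain irredundant, since they are independent and some feasible point satisfies every inequality strictly. The new LP is therefore in standard form, and $G^{\rm LP}\le G(U,\delta,0)$ by Theorem 1. ∎

## 5. The LP relaxation symmetry group for orthogonal arrays

The ILP used in [4] for orthogonal arrays ${\rm OA}(N,k,s,t)$ has one variable for each word in $\{0,\dots,s-1\}^k$. For each choice of $t$ positions and of symbols in those positions, the variables of the matching words sum to $N/s^t$. The bounds are $0\le x_i\le p_{\max}$, and the objective is $\mathbf 1^\top x$.

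The relaxation is feasible exactly when $p_{\max}\ge N/s^k$. Theorem 7 of [4] concerns the feasible case with $p_{\max}\ne N/s^k$. It is unaffected by Example 1, and it has a direct proof.

**Theorem 3** (Geyer, Bulutoglu and Ryan [4]). *Let $p_{\max}>N/s^k$, and let $P$ be the orthogonal projector onto the row space of the equations above. Then the symmetry group of the LP relaxation is $G_P$.*

**Proof.** The point $z=(N/s^k)\mathbf 1$ satisfies the equations and lies strictly inside the bounds. So the affine hull of $\mathcal F$ is $\mathcal H=z+\ker P$. Every permutation preserves $z$, the bounds and the objective. Hence $\pi$ is a symmetry if and only if $\Pi\mathcal H=\mathcal H$, that is, if and only if $\Pi$ preserves $\ker P$. As $\Pi$ is orthogonal, this is equivalent to $\Pi P=P\Pi$. ∎

## 6. Conclusion

Every feasible LP has an explicit equivalent formulation whose formulation symmetry group is all of $G^{\rm LP}$. Existing routines for formulation symmetry can therefore find $G^{\rm LP}$ after one preprocessing step. The projected form is needed only to find the group, and the original formulation can still be used in branch-and-bound.

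We have not made running time comparisons. Since $P$ and $U$ can be dense when $A$ and $B$ are sparse, it would be useful to find a version of Method 1 that preserves sparsity.

## References

[1] D. Avis, K. Fukuda, S. Picozzi, On canonical representations of convex polyhedra, in: *Mathematical Software (ICMS 2002)*, World Scientific, 2002.

[2] R. Bödi, K. Herr, M. Joswig, Algorithms for highly symmetric linear and integer programs, *Mathematical Programming* 137 (2013), 65–90. arXiv:1012.4941.

[3] D. Bremner, M. Dutour Sikirić, D. V. Pasechnik, T. Rehn, A. Schürmann, Computing symmetry groups of polyhedra, *LMS Journal of Computation and Mathematics* 17 (2014), 565–581. arXiv:1210.0206.

[4] A. J. Geyer, D. A. Bulutoglu, K. J. Ryan, Finding the symmetry group of an LP with equality constraints and its application to classifying orthogonal arrays, *Discrete Optimization* 32 (2019), 93–119. arXiv:2104.10517.

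[5] F. Margot, Symmetric ILP: Coloring and small integers, *Discrete Optimization* 4 (2007), 40–62.

[6] F. Margot, Symmetry in integer linear programming, in: *50 Years of Integer Programming 1958–2008*, Springer, 2010, 647–686.

[7] M. E. Pfetsch, T. Rehn, A computational comparison of symmetry handling methods for mixed integer programs, *Mathematical Programming Computation* 11 (2019), 37–93.

[8] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.
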